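# Approximating the number of perfect matchings of a $q$-amenable graph in time $\tilde O(nq)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an $n$-vertex graph, not necessarily bipartite, with edge weights in $(0,1]$. Suppose that $G$ has a perfect matching, and that its near-perfect matchings outweigh its perfect matchings by a factor of at most $q$. A randomised algorithm is presented that approximates the total weight of the perfect matchings within ratio $1+\varepsilon$ using $\tilde O(nq\varepsilon^{-2})$ unit-cost real operations. This is the class of graphs treated by Jerrum and Sinclair. For fixed $\varepsilon$, the cost of the whole computation is smaller, by a factor of about the number of edges, than the classical bound on one relaxation time of their Markov chain. The same algorithm approximates the partition function of any monomer-dimer system with edge weights at most $c$, where $c\ge1$, in $\tilde O(cn^2\varepsilon^{-2})$ operations.

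No mixing time is estimated. The answer is read off from a single slow cooling of a Markov chain on matchings, whose rates are adapted to the probabilities that individual vertices are unmatched. The analysis uses only alternating paths that start at an unmatched vertex, so cycles never have to be unwound.

**Key words.** perfect matchings, permanent, hafnian, approximate counting, monomer-dimer systems, Markov chains, simulated annealing

**AMS subject classifications.** 05C70, 60J27, 68W20, 68W25

## 1. Summary

Let $G=(V,E)$ be a simple graph on $n\ge2$ vertices, with a weight $w_e\in(0,1]$ on each edge. The weight of a matching is the product of the weights of its edges, and $m_k$ denotes the total weight of the matchings with $k$ edges. For even $n$, the number $m_{n/2}$ is the *hafnian* of the weighted adjacency matrix. For a bipartite graph with equal sides it is a *permanent*, and for unit weights it counts perfect matchings. We call $G$ *$q$-amenable* if

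$$m_{n/2}>0\qquad\text{and}\qquad m_{n/2-1}\le q\,m_{n/2}.$$

Jerrum and Sinclair [11] proved that $m_{n/2}$ has a fully-polynomial randomised approximation scheme (fpras) on unweighted $q$-amenable graphs whenever $q$ is polynomial in $n$. Their theorem on dense graphs is the case $q=O(n^2)$.

The question of the existence of an fpras has since been settled. Jerrum, Sinclair and Vigoda [13] removed the restriction on $q$ for bipartite graphs, and a recent manuscript of OpenAI [18] removes it for all graphs. What remains is the question of cost. For bipartite graphs the running time has been brought down, through [2] and [6], to the $\tilde O(n^3)$ of Chen, Guo, Vigoda and Yang [5] at fixed accuracy. For general graphs the exponents are of a different order. The comparison constant in the simplified proof of Liu and Meng [15], for instance, exceeds $n^{80}$.

For a nonbipartite graph of moderate ratio $q$, it is therefore still better to simulate a Markov chain on all matchings, with each edge given an extra factor $\lambda$, the *activity*, which is raised to about $q$. The conductance estimates of [11] lead to mixing times proportional to $|E|^2q^4$. The sharper path argument of [12] bounds the relaxation time by $O(n|E|\lambda)$ for $\lambda\ge1$, which is $O(n|E|q)$ at the activity required. There has been much recent progress aimed at constant activity [4], [3], [16]. The closest result to ours is that of Miao and Yin [16], who approximate the partition function of any graph in time $\tilde O_\lambda(n^2\varepsilon^{-2})$, with a constant that depends on $\lambda$. When the goal is perfect matchings, however, $\lambda$ grows with $n$, and this dependence governs the cost.

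In this paper we show that $m_{n/2}$ can be approximated within ratio $1+\varepsilon$, on every $q$-amenable graph, in time

$$\tilde O(nq\,\varepsilon^{-2}).$$

The bound involves neither the degrees nor the number of edges. Since $q\ge n/2$ always, it is nearly quadratic for graphs whose ratio is close to the least possible. We also show that the partition function at activity $\lambda\ge1$ can be approximated in time $\tilde O(\lambda n^2\varepsilon^{-2})$ on every graph. To our knowledge neither bound was previously known for nonbipartite graphs.

Two limitations should be stated. The dependence on $q$ is reduced but not removed, so the algorithm does not supersede [18] when $q$ is very large. For bipartite graphs, our bound improves on [5] only when $q$ is below $n^2$ by more than logarithmic factors.

Time is measured throughout in unit-cost operations on real numbers, including logarithms, exponentials and the drawing of uniform random variables. The notation $\tilde O$ hides a fixed power of $\log(nq/\varepsilon)$, or of $\log(n\lambda/\varepsilon)$, as appropriate.

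The method has three parts, each with a history.

1. We use the estimator of Jarzynski [10], known in statistics as annealed importance sampling [17]. Its error is controlled by the *action* of the family of stationary distributions, and not by a spectral gap. We take this idea from the work of Guo, Tao and Chen [7], [8] on Langevin diffusions, and prove the version for finite chains that we need.

2. We bound the action by a flow along alternating paths. The encoding used to bound this flow is that of [11]. Flows derived from couplings appear in [4], inequalities for selected observables in [6], and the use of energy in place of path length in [5]. The new point is that the flow needed for cooling involves no cycles, and that its load at a vertex $z$ is at most proportional to the probability $p_z$ that $z$ is unmatched. This holds in every graph.

3. We exploit this bound by slowing the chain at $z$ by a factor of about $p_z$, which eliminates the degrees from the running time. The $p_z$ are learned as the activity rises, in the spirit of the weight refinement of [13].

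The paper is organised as follows. Section 2 contains the general facts about slowly varying Markov chains. In § 3 we state the main theorem and deduce the two bounds above. Section 4 introduces the chain on matchings and proves the flow estimates. The algorithm is given and analysed in § 5, where we also show that $q$ need not be known in advance. Section 6 collects some remarks and open problems.

## 2. Markov chains and slow cooling

Let $\Omega$ be a finite set. For $0\le t\le D$, let $\mu_t$ be a strictly positive probability distribution on $\Omega$, and let $Q_t(x,y)\ge0$, for $x\ne y$, be transition rates satisfying detailed balance:

$$\mu_t(x)Q_t(x,y)=\mu_t(y)Q_t(y,x).$$

We assume that $\mu_t$ is continuous and piecewise continuously differentiable in $t$. All other functions of $t$ are assumed bounded and piecewise continuous. A dot denotes a time derivative, and $\mu_t(f)$ is the mean of $f$. The *Dirichlet form* at time $t$ is

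$$\mathcal E_t(f)=\frac12\sum_{x\ne y}\mu_t(x)Q_t(x,y)\,(f(y)-f(x))^2 .$$

We say that the family has *action at most $A$* if there are numbers $a_t\ge0$ such that

$$\Big(\sum_x\dot\mu_t(x)f(x)\Big)^2\le a_t\,\mathcal E_t(f)\quad\text{for all } f:\Omega\to\mathbb R,\qquad\text{and}\qquad\int_0^Da_t\,dt\le A. \tag{1}$$

Let $(X_t)$ be the continuous-time Markov chain with rates $Q_t$ and initial distribution $\mu_0$. Given functions $U_t:\Omega\to\mathbb R$, define

$$\gamma_t(x)=\mathbf E\Big[\exp\Big(\int_0^tU_r(X_r)\,dr\Big)\,\mathbf 1\{X_t=x\}\Big].$$

**THEOREM 2.1.** *If the family has action at most $A$, then*

$$\ln\mathbf E\exp\int_0^DU_t(X_t)\,dt\ \ge\ \sum_x\mu_D(x)\ln\frac{\gamma_D(x)}{\mu_D(x)}\ \ge\ \int_0^D\mu_t(U_t)\,dt-\frac A4 .$$

*Proof.* The first inequality is Jensen's, since the expectation on the left equals $\sum_x\gamma_D(x)$.

For the second, note that $\gamma_t$ is strictly positive and satisfies the forward equation

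$$\dot\gamma_t(x)=\sum_{y\ne x}\big(\gamma_t(y)Q_t(y,x)-\gamma_t(x)Q_t(x,y)\big)+U_t(x)\gamma_t(x). \tag{2}$$

Put $g_t=\ln(\gamma_t/\mu_t)$. By detailed balance,

$$\dot g_t(x)=\sum_{y\ne x}Q_t(x,y)\big(e^{g_t(y)-g_t(x)}-1\big)+U_t(x)-\frac{\dot\mu_t(x)}{\mu_t(x)} .$$

Average this over $\mu_t$. The last term has mean zero. In the first term, pair $(x,y)$ with $(y,x)$ and use $e^d+e^{-d}-2\ge d^2$; its mean is then seen to be at least $\mathcal E_t(g_t)$. Hence, by (1),

$$\frac{d}{dt}\mu_t(g_t)=\sum_x\dot\mu_t(x)g_t(x)+\mu_t(\dot g_t)\ \ge\ -\sqrt{a_t\mathcal E_t(g_t)}+\mathcal E_t(g_t)+\mu_t(U_t)\ \ge\ \mu_t(U_t)-\frac{a_t}4 .$$

Since $g_0=0$, integration completes the proof. □

We use the theorem in three ways.

**COROLLARY 2.2.** *Suppose the family has action at most $A$.*

(i) *The distribution of $X_D$ is within total variation distance $\sqrt{A/8}$ of $\mu_D$.*

(ii) *Let $Y=\int_0^D(\dot\mu_t/\mu_t)(X_t)\,dt$. Then $\Pr(|Y|\ge\eta)\le5A/\eta^2$ for $0<\eta\le1$.*

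(iii) *If $R_t\ge0$ and $\int_0^D\mu_t(R_t)\,dt\le b$, where $b>0$, then*

$$\Pr\Big(\int_0^DR_t(X_t)\,dt\ge400\,b\Big)\le\frac A2+\frac1{200}.$$

*Proof.* (i) Take $U_t=0$. Then $\gamma_D$ is the distribution of $X_D$, and the theorem bounds the relative entropy of $\mu_D$ with respect to it by $A/4$. Pinsker's inequality gives the claim.

(ii) For $U_t=\dot\mu_t/\mu_t$, the solution of (2) is $\gamma_t=\mu_t$. Thus $\mathbf Ee^Y=1$, which is Jarzynski's identity. For $U_t=\dot\mu_t/(2\mu_t)$, the theorem gives $\mathbf Ee^{Y/2}\ge e^{-A/4}$. Therefore

$$\mathbf E\,(e^{Y/2}-1)^2\le2-2e^{-A/4}\le A/2 .$$

If $|Y|\ge\eta$ then $|e^{Y/2}-1|\ge1-e^{-\eta/2}\ge\eta/3$. Now apply Markov's inequality.

(iii) Let $S=(400b)^{-1}\int_0^DR_t(X_t)\,dt$. The theorem with $U_t=-R_t/(400b)$ gives $\mathbf E(1-e^{-S})\le1/400+A/4$. The variable $1-e^{-S}$ is nonnegative, and exceeds $\frac12$ when $S\ge1$. □

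We also need a standard bound on time averages of a fixed chain (see [14]).

**LEMMA 2.3.** *Let $(X_t)$ be an irreducible reversible chain with constant rates, started in its stationary distribution. Suppose that $\operatorname{Cov}(f,g)^2\le a\,\mathcal E(f)$ for all $f$. Then $T^{-1}\int_0^Tg(X_t)\,dt$ has variance at most $2a/T$.*

*Proof.* Expand $g$, less its mean, as $\sum_ig_i\varphi_i$. Here the $\varphi_i$ are orthonormal eigenfunctions of the generator, with eigenvalues $-\beta_i<0$. For $f=\sum_ig_i\varphi_i/\beta_i$, both $\operatorname{Cov}(f,g)$ and $\mathcal E(f)$ equal $\sum_ig_i^2/\beta_i$, so this sum is at most $a$. The variance in question is

$$\frac2{T^2}\int_0^T(T-t)\sum_ig_i^2e^{-\beta_it}\,dt\le\frac2T\sum_i\frac{g_i^2}{\beta_i}.\qquad\square$$

## 3. Approximating the number of perfect matchings

Write $w(M)$ for the weight of a matching $M$, and put $w_{yz}=0$ when $yz$ is not an edge. For $\lambda>0$ define

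$$Z(\lambda)=\sum_km_k\lambda^k,\qquad\pi_\lambda(M)=\frac{\lambda^{|M|}w(M)}{Z(\lambda)} .$$

A vertex that $M$ does not cover is a *hole* of $M$. Let $p_z(\lambda)$ be the probability under $\pi_\lambda$ that $z$ is a hole, and let $h(\lambda)=\sum_zp_z(\lambda)$ be the expected number of holes. The cost of our algorithm is governed by the product $\lambda h(\lambda)$.

**THEOREM 3.1.** *There is a randomised algorithm with the following property. Its input is an $n$-vertex graph with edge weights in $(0,1]$, numbers $\lambda^*>0$ and $0<\varepsilon\le1$, and a number $\kappa\ge n$ such that*

$$\lambda h(\lambda)\le\kappa\qquad\text{for all }0<\lambda\le\lambda^*. \tag{3}$$

*With probability at least $\frac34$, its output approximates $Z(\lambda^*)$ within ratio $1+\varepsilon$. It always halts within time*

$$O\big(n\kappa\,(\varepsilon^{-2}\ell^3+\ell^5)\big),\qquad\text{where }\ell=\log\big(n(1+\lambda^*)/\varepsilon\big).$$

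The proof occupies §§ 4 and 5. We first draw the consequences announced in § 1.

**COROLLARY 3.2.** *Given $q$, a $q$-amenable graph with edge weights in $(0,1]$, and $0<\varepsilon\le1$, one can approximate $m_{n/2}$ within ratio $1+\varepsilon$, with probability at least $\frac34$, in time*

$$O\big(nq\,(\varepsilon^{-2}\ell^3+\ell^5)\big),\qquad\text{where }\ell=\log(nq/\varepsilon).$$

*Proof.* Heilmann and Lieb [9] proved that, for every graph with nonnegative edge weights, all zeros of $Z$ are real and negative. Hence

$$Z(\lambda)=m_{n/2}\prod_{i=1}^{n/2}(\lambda+r_i),\qquad r_i>0,\qquad\sum_ir_i=\frac{m_{n/2-1}}{m_{n/2}}\le q .$$

It follows that, for every $\lambda>0$,

$$\lambda h(\lambda)=\lambda\Big(n-\frac{2\lambda Z'(\lambda)}{Z(\lambda)}\Big)=2\sum_i\frac{\lambda r_i}{\lambda+r_i}\le2q. \tag{4}$$

Deleting an edge from a perfect matching does not decrease its weight, and each near-perfect matching arises in this way at most once. So $q\ge n/2$, and we may take $\kappa=2q$.

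Apply Theorem 3.1 with $\lambda^*=4q/\varepsilon$ and accuracy $\varepsilon/3$, and divide the output by $(\lambda^*)^{n/2}$. The product formula shows that

$$m_{n/2}\le Z(\lambda^*)/(\lambda^*)^{n/2}\le e^{\varepsilon/4}m_{n/2}.$$

Finally, $(1+\varepsilon/3)e^{\varepsilon/4}\le1+\varepsilon$. □

**COROLLARY 3.3.** *Let $c\ge1$. The monomer-dimer partition function of any $n$-vertex graph with edge weights in $(0,c]$ can be approximated within ratio $1+\varepsilon$, with probability at least $\frac34$, in time $\tilde O(cn^2\varepsilon^{-2})$.*

*Proof.* Divide the weights by $c$, and take $\lambda^*=c$ and $\kappa=cn$. □

## 4. Monomer-dimer systems

In this section $\lambda$ is fixed unless otherwise stated, and we write $\pi$, $p_z$ and $h$ without it. Let $\chi_u(M)$ be the indicator that $u$ is a hole of $M$. For $u\ne z$, let $p_{uz}$ be the probability that both $u$ and $z$ are holes. Covariances are taken under $\pi$.

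A *capture* is a triple $\tau=(X,y,z)$, where $X$ is a matching, $y$ is a hole of $X$, and $yz\in E$. We call $z$ its *pivot*. The result $X^\tau$ of the capture is obtained from $X$ by removing the edge at $z$, if there is one, and inserting $yz$.

Given positive numbers $s=(s_z)_{z\in V}$, the continuous-time chain $\mathcal{MC}(\lambda,s)$ has the following transitions from a state $X$:

(i) each capture $(X,y,z)$ occurs at rate $\lambda w_{yz}s_z$;

(ii) each edge $yz\in X$ is deleted at rate $s_y+s_z$.

These are the moves of the chain in [11], at different rates. The chain is irreducible, because every state communicates with the empty matching.

It is also reversible with respect to $\pi$. A capture that replaces $y'z$ by $yz$ is undone by a capture with the same pivot, and $\pi(X)w_{yz}=\pi(X^\tau)w_{y'z}$. An edge $yz$ between two holes is inserted at total rate $\lambda w_{yz}(s_y+s_z)$, which balances its deletion.

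We say that $s$ is *tuned* to $\lambda$ if

$$p_z+\frac1n\ \le\ s_z\ \le\ 16\,p_z+\frac1n\qquad\text{for all }z\in V. \tag{5}$$

The following theorem contains everything we need to know about the chain.

**THEOREM 4.1.** *Let $s$ be tuned to $\lambda$, and let $\mathcal E$ be the Dirichlet form of $\mathcal{MC}(\lambda,s)$. Then, for every function $f$ on matchings and every vertex $u$:*

(i) $\operatorname{Cov}(f,|M|)^2\le\frac n2\,\mathcal E(f)$;

(ii) $\operatorname{Cov}(f,\chi_u)^2\le4np_u^2\,\mathcal E(f)$;

(iii) *the total transition rate has mean at most $33n+17\lambda h$ under $\pi$.*

The proof starts from the familiar exchange of an alternating path between two matchings. Let $M$ and $M'$ be independent with distribution $\pi$, and let $B_u$ be the event that $u$ is a hole of $M$ but not of $M'$. On this event, the component of $M\oplus M'$ containing $u$ is a path $P_u$ with $u$ as one end.

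**LEMMA 4.2.** *For every function $f$ on matchings,*

$$\operatorname{Cov}(f,\chi_u)=\mathbf E\big[(f(M)-f(M\oplus P_u))\,\mathbf 1_{B_u}\big]. \tag{6}$$

*Consequently,*

$$\sum_{z\ne u}|p_{uz}-p_up_z|\le p_u, \tag{7}$$

$$\Big|\frac{d\ln p_u}{d\ln\lambda}\Big|\le1, \tag{8}$$

$$\lambda\sum_{y\in V}\sum_{z\in V}w_{yz}\,p_yp_z\le n+\lambda h. \tag{9}$$

*Proof.* Let $B'_u$ be the event that $u$ is a hole of $M'$ but not of $M$. Then

$$\operatorname{Cov}(f,\chi_u)=\mathbf E\big[f(M)(\chi_u(M)-\chi_u(M'))\big]=\mathbf E[f(M)\mathbf 1_{B_u}]-\mathbf E[f(M)\mathbf 1_{B'_u}].$$

The map $(M,M')\mapsto(M\oplus P_u,M'\oplus P_u)$ is a bijection from $B_u$ to $B'_u$ that preserves $\pi(M)\pi(M')$. This gives (6).

For (7), take $f=\chi_z$ with $z\ne u$. The difference in (6) vanishes unless $z$ is the other end of $P_u$. Summing absolute values over $z$ therefore gives at most $\Pr(B_u)\le p_u$. (Bounds of this kind on monomer correlations are known; see [1].)

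For (8), take $f(M)=|M|$. The difference in (6) has absolute value at most one, and $dp_u/d\ln\lambda=\operatorname{Cov}(|M|,\chi_u)$.

For (9), observe that $\lambda w_{yz}p_{yz}$ is the probability that $yz\in M$. These probabilities sum over $z$ to at most one. Since $w_{yz}\le1$, inequality (7) yields

$$\lambda\sum_zw_{yz}p_yp_z\le1+\lambda\sum_{z\ne y}|p_{yz}-p_yp_z|\le1+\lambda p_y .$$

Now sum over $y$. □

*Proof of Theorem 4.1.* We first express (6) as a flow. On the event $B_u$, list the vertices of $P_u$ in order as

$$u=y_1,\ z_1,\ y_2,\ z_2,\ \dots,$$

so that $y_iz_i\in M'$ and $z_iy_{i+1}\in M$. If $P_u$ has $r$ edges in $M'$, it ends at $z_r$ or at $y_{r+1}$. Starting from $M$, let $y_1$ capture $z_1$, then let $y_2$ capture $z_2$, and so on up to $y_r$ and $z_r$. Each step is legal, because the previous one has made $y_i$ a hole. The final matching is $M\oplus P_u$. We call this sequence of captures the *unwinding from $u$*.

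Let $J_u(\tau)$ be the probability that $B_u$ occurs and the unwinding from $u$ contains the capture $\tau$. Put $J=\sum_uJ_u$. For $\tau=(X,y,z)$, write $\nabla_\tau f=f(X^\tau)-f(X)$. By (6) and the identity $\sum_u\chi_u=n-2|M|$,

$$\operatorname{Cov}(f,\chi_u)=-\sum_\tau J_u(\tau)\nabla_\tau f,\qquad2\operatorname{Cov}(f,|M|)=\sum_\tau J(\tau)\nabla_\tau f. \tag{10}$$

We need a bound on the flow through one capture, and a bound on the flow through one pivot.

**CLAIM 1.** *Let $\tau=(X,y,z)$. Then $J_z(\tau)=0$, and*

$$J(\tau)\le\pi(X)\,\lambda w_{yz}\,p_z,\qquad J_u(\tau)\le\pi(X)\,\lambda w_{yz}\,p_{uz}\quad(u\ne z).$$

Suppose that $\tau$ is the $j$th capture in the unwinding from $u$ for the pair $(M,M')$, so that $y=y_j$ and $z=z_j$. Let $\Pi$ be the initial segment of $P_u$ from $y_1$ to $y_j$; it has no edges if $j=1$. Then $X=M\oplus\Pi$. Define

$$\sigma=(M'-yz)\oplus\Pi .$$

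Thus $\sigma$ is obtained from $M'$ by removing $y_iz_i$ for $i\le j$ and inserting $z_iy_{i+1}$ for $i<j$. It is a matching in which $u$ and $z$ are distinct holes. As multisets, $X$, $\sigma$ and $\{yz\}$ together contain the same edges as $M$ and $M'$. Hence

$$\pi(M)\pi(M')=\pi(X)\,\lambda w_{yz}\,\pi(\sigma). \tag{11}$$

The edges of $\Pi$ lie alternately in $X\setminus\sigma$ and $\sigma\setminus X$. One end of $\Pi$, namely $y$, is a hole of $X$, and the other, namely $u$, is a hole of $\sigma$. So $\Pi$ is exactly the component of $y$ in $(V,X\oplus\sigma)$. It follows that $\tau$ and $\sigma$ determine $\Pi$, and therefore determine

$$u,\qquad M=X\oplus\Pi,\qquad M'=(\sigma\oplus\Pi)+yz .$$

For fixed $\tau$, the map $(u,M,M')\mapsto\sigma$ is thus injective. Summing (11) over all $\sigma$ with a hole at $z$ gives the bound on $J$. Summing over all $\sigma$ with holes at $u$ and $z$ gives the bound on $J_u$. This proves Claim 1.

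**CLAIM 2.** *For each vertex $z$, with the sums taken over all captures with pivot $z$,*

$$\sum_\tau J(\tau)\le1,\qquad\sum_\tau J_u(\tau)\le p_u .$$

Fix $(M,M')$. The vertex $z$ lies on at most one path of $M\oplus M'$, and that path can be unwound only from its ends. An unwinding uses $z$ as a pivot only if it arrives at $z$ along the edge of $M'$ at $z$. This happens for at most one of the two directions of travel. So $z$ is a pivot at most once in all the unwindings together, which gives the first bound. The second follows in the same way, because the unwinding from $u$ exists with probability at most $p_u$. This proves Claim 2.

Now put $c(\tau)=\pi(X)\lambda w_{yz}s_z$. The captures are among the transitions of the chain, so

$$\sum_\tau c(\tau)(\nabla_\tau f)^2\le2\,\mathcal E(f). \tag{12}$$

By the two claims and the lower bound in (5),

$$\sum_\tau\frac{J(\tau)^2}{c(\tau)}\le\sum_z\frac{p_z}{s_z}\le n .$$

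The Cauchy–Schwarz inequality, applied to (10) and combined with (12), gives $4\operatorname{Cov}(f,|M|)^2\le2n\,\mathcal E(f)$. This is (i).

Similarly, using $s_z\ge p_z$, $s_z\ge1/n$ and (7),

$$\sum_\tau\frac{J_u(\tau)^2}{c(\tau)}\le p_u\sum_{z\ne u}\frac{p_{uz}}{s_z}\le p_u\sum_{z\ne u}\big(p_u+n\,|p_{uz}-p_up_z|\big)\le2np_u^2 .$$

Together with (10) and (12), this gives (ii).

Finally, by the upper bound in (5) and by (9), the mean total rate is at most

$$\lambda\sum_{y,z}w_{yz}\,p_y\Big(16p_z+\frac1n\Big)+\sum_zs_z\ \le\ 16(n+\lambda h)+\lambda h+17n .$$

This is (iii). □

*Remark.* The two halves of (5) pull in opposite directions. The flow needs rate about $p_z$ at the pivot $z$, and (9) shows that this much can be afforded whatever the degrees. With $s_z\equiv1$, the mean total rate could be of order $\lambda|E|$. □

## 5. The approximation scheme

We now prove Theorem 3.1. Let $L$ be the least positive integer with $2^{-L}\lambda^*\le\varepsilon/(100n^2)$, and put $\lambda_i=2^{i-L}\lambda^*$ for $0\le i\le L$. Then $L=O(\ell)$. Since $Z(\lambda)\le\prod_e(1+\lambda w_e)\le e^{\lambda n^2/2}$, we have

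$$\ln Z(\lambda_0)\le\varepsilon/200,\qquad\ln Z(\lambda_1)\le1/100. \tag{13}$$

The algorithm computes vectors $s^{(0)},\dots,s^{(L-1)}$. Call $s^{(i)}$ *good* if it is tuned to every $\lambda\in[\lambda_i,\lambda_{i+1}]$. We take $s^{(0)}_z=1+1/n$ for all $z$. This vector is good, because $p_z(\lambda)\ge1/Z(\lambda)\ge1/16$ for $\lambda\le\lambda_1$.

The basic subroutine, $\mathrm{RUN}(j,T,T')$, simulates a chain $(X_t)$ from the empty matching for time $D=jT+T'$. It has two parts.

(i) *Cooling.* For $0\le i<j$ and $iT\le t<(i+1)T$, the rates are those of $\mathcal{MC}(\lambda(t),s^{(i)})$, where $\lambda(t)=2^{t/T}\lambda_0$.

(ii) *Holding.* For $jT\le t\le D$, we put $\lambda(t)=\lambda_j$ and use the rates of $\mathcal{MC}(\lambda_j,s^{(j-1)})$.

The simulation is exact. While $s^{(i)}$ is in use, *events* are generated at the constant rates of $\mathcal{MC}(\lambda_{i+1},s^{(i)})$. A deletion event is always carried out. A capture event is carried out with probability $\lambda(t)/\lambda_{i+1}$, which lies in $[\frac12,1]$. The run is *abandoned* if the number of events reaches $10^7\kappa D$.

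Each event costs $O(\log n)$ operations. To see this, give a hole $y$ the rate $\lambda_{i+1}\sum_zw_{yz}s^{(i)}_z$, and give a covered vertex $z$ the rate $s^{(i)}_z$ of deleting its edge. Store these rates in a binary tree of partial sums. The tree supplies the total rate, and hence the exponential waiting time, as well as the active vertex. An active hole finds its pivot by binary search in a table of partial sums of the numbers $w_{yz}s_z^{(i)}$. An event changes at most two leaves of the tree. The tables are built once for each $i$, in time $O(n^2)$, and the tree is rebuilt in time $O(n)$ whenever $i$ changes.

The full scheme is shown in Fig. 1.

> (1) $s^{(0)}_z:=1+1/n$ for all $z\in V$;
>
> (2) **for** $j:=1$ **to** $L-1$ **do**
>
> (3) &emsp; make $2\lceil2\ln(200nj^2)\rceil+1$ independent calls $\mathrm{RUN}(j,\,1000jn,\,1000n)$;
>
> (4) &emsp; for each call and each $z$, record the fraction of the holding period during which $z$ is a hole (record $1$ if the call is abandoned);
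>
> (5) &emsp; let $\hat p_z$ be the median of the values recorded for $z$, and set $s^{(j)}_z:=4\hat p_z+1/n$;
>
> (6) $T:=1000Ln\varepsilon^{-2}$; call $\mathrm{RUN}(L,T,0)$;
>
> (7) **if** this call is abandoned **then** output $1$, **else** output $e^W$, where $W=\dfrac{\ln2}{T}\displaystyle\int_0^{LT}|X_t|\,dt$.

FIG. 1. *Approximation scheme for $Z(\lambda^*)$.*

For the analysis, define the *ideal* version of a run to be the same process, started from $\pi_{\lambda_0}$ and never abandoned. It falls under § 2, with $\mu_t=\pi_{\lambda(t)}$.

**LEMMA 5.1.** *Suppose that $s^{(0)},\dots,s^{(j-1)}$ are good, and let $T=1000jn\eta^{-2}$ with $0<\eta\le1$. Then the ideal version of $\mathrm{RUN}(j,T,T')$ has action at most $\eta^2/4000$. Moreover, the actual run can be coupled with it so that, with probability at least $0.98$, the actual run is not abandoned and the two coincide.*

*Proof.* During cooling,

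$$\frac{\dot\mu_t(M)}{\mu_t(M)}=\frac{\ln2}T\,|M|-\frac d{dt}\ln Z(\lambda(t)). \tag{14}$$

It follows that $\sum_M\dot\mu_t(M)f(M)=(\ln2/T)\operatorname{Cov}(f,|M|)$. By Theorem 4.1(i), condition (1) holds with $a_t=n/(4T^2)$. During holding we may take $a_t=0$. The action is therefore at most $jn/(4T)=\eta^2/4000$.

Let $R_t(M)$ be the rate of events in state $M$ at time $t$. It is at most twice the total transition rate. By Theorem 4.1(iii), hypothesis (3) and the inequality $n\le\kappa$, we have $\mu_t(R_t)\le100\kappa$. Corollary 2.2(iii) now shows that, in the ideal run,

$$\Pr\Big(\int_0^DR_t(X_t)\,dt\ge4\cdot10^4\kappa D\Big)\le\frac1{8000}+\frac1{200}.$$

Stop the ideal run if the integrated event rate reaches $4\cdot10^4\kappa D$. The expected number of events in the stopped run equals the expected integrated rate, and so is at most $4\cdot10^4\kappa D$. By Markov's inequality, this number reaches $10^7\kappa D$ with probability at most $0.004$.

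Finally, by (13), the ideal run starts at the empty matching except with probability at most $1/200$. The exceptional probabilities sum to less than $0.02$. □

*Proof of Theorem 3.1.* We first show that all the vectors $s^{(j)}$ are likely to be good. Condition on good vectors $s^{(0)},\dots,s^{(j-1)}$. Fix a vertex $z$ and one of the calls in line (3), and write $p=p_z(\lambda_j)$.

Suppose first that the holding period began in the distribution $\pi_{\lambda_j}$ and was never abandoned. The fraction recorded for $z$ would then have mean $p$. The vector $s^{(j-1)}$ is tuned to $\lambda_j$, so Theorem 4.1(ii) and Lemma 2.3 would bound its variance by

$$\frac{2\cdot4np^2}{1000n}=0.008\,p^2 .$$

By Chebyshev's inequality, it would differ from $p$ by more than $p/2$ with probability at most $0.032$.

In the ideal run, Lemma 5.1 with $\eta=1$ and Corollary 2.2(i) show that the state at the end of cooling is within total variation distance $0.01$ of $\pi_{\lambda_j}$. Passing to the actual run costs a further $0.02$. So the recorded value lies in $[p/2,2p]$ with probability at least $0.9$.

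By Hoeffding's inequality, the median of $r$ independent such values lies outside this interval with probability at most $e^{-0.32r}$. For the number of calls in line (3), this is at most $1/(200nj^2)$.

Suppose that $\hat p_z\in[p/2,2p]$. By (8), $p_z(\lambda)$ also lies in $[p/2,2p]$ for every $\lambda\in[\lambda_j,\lambda_{j+1}]$. Hence

$$p_z(\lambda)\le4\hat p_z\le16\,p_z(\lambda),$$

which is (5). Summing the failure probabilities over $z$ and $j$, we find that all the vectors are good with probability at least $1-\sum_j1/(200j^2)>0.99$.

Now condition on good vectors, and consider the ideal version of the call in line (6). By (14), the variable $Y$ of Corollary 2.2(ii) is

$$Y=W-\ln Z(\lambda^*)+\ln Z(\lambda_0).$$

Lemma 5.1 with $\eta=\varepsilon$ bounds the action by $\varepsilon^2/4000$, so $\Pr(|Y|\ge\varepsilon/4)\le0.02$. When $|Y|<\varepsilon/4$, inequality (13) gives

$$|W-\ln Z(\lambda^*)|<\varepsilon/2\le\ln(1+\varepsilon).$$

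Allowing $0.02$ for the passage to the actual run and $0.01$ for the vectors, the output is correct with probability at least $0.95$.

It remains to bound the time. The rule for abandoning a run enforces the following bounds on every execution.

- The call in line (6) has $D=O(L^2n\varepsilon^{-2})$, and costs $O(n\kappa L^2\varepsilon^{-2}\log n)$.
- There are $O(L\log(nL))$ calls in line (3). Each has $D=O(L^2n)$, and costs $O(n\kappa L^2\log n)$.
- The tables cost $O(Ln^2)$ in all, which is $O(Ln\kappa)$.

The integral $W$ and the recorded fractions are maintained with $O(1)$ operations per event and $O(n)$ per run. Since $L=O(\ell)$, the total is as stated. □

Corollary 3.2 takes the bound $q$ as part of its input, and in [11] amenability is checked by a separate randomised test. Here no such test is needed, because the vectors $s^{(j)}$ already contain the relevant information.

**PROPOSITION 5.2.** *Suppose that $G$ has edge weights in $(0,1]$ and a perfect matching, and let $q=m_{n/2-1}/m_{n/2}$. There is an algorithm that is given only $G$ and $0<\varepsilon\le1$ and that, with probability at least $\frac34$, halts within time $\tilde O(nq\varepsilon^{-2})$ and approximates $m_{n/2}$ within ratio $1+\varepsilon$.*

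*Proof.* Put $\varepsilon'=\varepsilon/3$ and $\lambda_i=2^i\varepsilon'/(100n^2)$. Define $H_i=\sum_z(s_z^{(i)}-1/n)$. If $s^{(i)}$ is good, then

$$h(\lambda)\le H_i\le16\,h(\lambda)\qquad\text{for }\lambda_i\le\lambda\le\lambda_{i+1}. \tag{15}$$

Run the scheme of Fig. 1 with accuracy $\varepsilon'$ and two changes.

First, in a call $\mathrm{RUN}(j,\cdot,\cdot)$, replace $\kappa$ by

$$\kappa_j=n+\max_{i<j}\lambda_{i+1}H_i .$$

While the vectors are good, (15) gives $\lambda h(\lambda)\le\kappa_j$ on $[\lambda_0,\lambda_j]$. This is all that the proof of Lemma 5.1 requires. By (4) and (15), we also have $\kappa_j\le n+32q=O(q)$.

Second, do not fix $L$ in advance. Leave the loop as soon as a vector $s^{(i)}$ with $H_i\le\varepsilon/4$ has been computed, and put $L=i+1$. While the vectors are good, (4) and (15) show that this happens no later than the first $i$ with $\lambda_{i+1}\ge128q/\varepsilon$. So $L=O(\log(nq/\varepsilon))$.

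The failure probabilities in the proof of Theorem 3.1 were summed over all $j\ge1$, so that proof still applies. With probability at least $0.95$, the vectors are good, the algorithm halts in the stated time, and it approximates $Z(\lambda_L)$ within ratio $1+\varepsilon'$.

In that case $h(\lambda_L)\le\varepsilon/4$. A matching that is not perfect has at least two holes, so

$$1\ \ge\ \frac{m_{n/2}\,\lambda_L^{n/2}}{Z(\lambda_L)}\ \ge\ 1-\frac\varepsilon8\ \ge\ e^{-\varepsilon/4}.$$

Dividing the output by $\lambda_L^{n/2}$ gives the required estimate, as in Corollary 3.2. □

## 6. Further remarks and open problems

(i) The last run also produces a sample. By Corollary 2.2(i) and Lemma 5.1, its final state is within total variation distance $0.04$ of $\pi_{\lambda^*}$, allowing for all the failure events above. Taking $\lambda^*=100q$, we obtain in time $\tilde O(nq)$ a matching whose distribution is within $0.05$ of the weighted distribution on perfect matchings. We have not shown that the error can be reduced to $\delta$ at an extra cost that is only logarithmic in $1/\delta$.

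(ii) Theorem 4.1 controls the size of the matching and the hole indicators. It is not a bound on the spectral gap, and it says nothing about convergence from an arbitrary initial state. It would be interesting to know whether $\operatorname{Var}f\le\tilde O(n)\,\mathcal E(f)$ holds for all $f$, on every graph, when $s$ is tuned.

(iii) The parameter $q$ enters the running time polynomially only through the term $\lambda h$ in Theorem 4.1(iii). The flow estimates (i) and (ii) of that theorem are independent of the activity. The obstacle to a fast algorithm for all graphs by this method is therefore the number of transitions that must be simulated. A way of skipping most of those transitions might lead to an fpras of modest degree for perfect matchings in arbitrary graphs.
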